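# Approximate Decision Tree Design with a Smaller Exponent, Optimal under SETH for Large Outcome Sets

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The cost of a probabilistic decision tree is its expected number of tests plus $\rho$ times its expected loss, where $\rho>1$ and losses lie in $[0,1]$. For $N$ conditionally independent tests with $b$ outcomes, $K$ states and $L$ actions, Ohta approximated the optimal cost within a factor $1+\varepsilon$ in $O(b^{h_0}N^{h_0}KL)$ time, with $h_0$ roughly $\rho\ln(\rho/\varepsilon)$. This paper replaces $h_0$ by the least integer $h\ge0$ such that $(1-1/\rho)^{h+1}\le\varepsilon/(1+\varepsilon)$. This integer is less than $\rho\ln(1+1/\varepsilon)$. Under the Strong Exponential Time Hypothesis (SETH), it is exactly the best exponent of $N$ for every rational $\rho$ and every $\varepsilon$ giving $h\ge2$, provided that $b$ and $L$ may be arbitrarily large constants. For fixed $b$ and small $\varepsilon$, a still smaller exponent is obtained. Under the Exponential Time Hypothesis (ETH), no scheme for general $b$ is polynomial in the problem size and $1/\varepsilon$ for a fixed rational $\rho$, or in the problem size and $\rho$ for a fixed $\varepsilon$.

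**key words:** *decision tree, approximation scheme, sequential decision problem, truncation, fine-grained complexity*

## 1. Introduction

A probabilistic decision tree prescribes which noisy tests to apply to an unknown state, when to stop, and which action to take. Such trees are used in diagnosis and pattern recognition, where testing effort must be traded against the loss from a wrong action. The classical design methods are greedy growth [2], pruning [3] and exact search [4].

Ohta [1] gave an algorithm with both an arbitrarily good approximation ratio and a polynomial computing time. Let $\rho>1$ be the weight of the loss, and put $\eta=1-1/\rho$. Theorem 2 of Ref. (1) finds a tree of cost at most $1+\varepsilon$ times the optimum in $O(b^{h_0}N^{h_0}KL)$ time. Its exponent can be written as

$$h_0=\min\{j\ge0:\ \eta^{j+1}\le\varepsilon/\rho\}. \tag{1}$$

The algorithm searches the trees of height at most $h_0$. That paper ends by asking whether the time can be made polynomial in $\rho$ and $1/\varepsilon$ as well.

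Other bounds on the required height are available. The usual truncation argument of sequential analysis [5], based on Markov's inequality, gives height $\rho/\varepsilon$. Geometric bounds resembling Eq. (1) occur in dynamic programming and predictive control [6],[7]. Greedy algorithms with proved ratios are known for related noisy models [8]–[10], but these impose a stopping requirement in place of a loss term and do not give a ratio $1+\varepsilon$. We know of no earlier result that determines either the necessary height or the necessary exponent for the present problem.

This paper shows that both are governed by

$$h=\min\{j\ge0:\ \eta^{j+1}\le\varepsilon/(1+\varepsilon)\}. \tag{2}$$

We always have $h\le h_0$. Also $h<\rho\ln(1+1/\varepsilon)$, because $e^{-h/\rho}\ge\eta^h>\varepsilon/(1+\varepsilon)$. For fixed $\varepsilon$, the order of the exponent thus falls from $\rho\log\rho$ to $\rho$. The results are as follows.

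- Under the assumptions of Ref. (1), the ratio $1+\varepsilon$ is achieved in $O(b^hN^hKL)$ time. The exponent can be further replaced by a number $h_b\le h$ that depends on $b$ (Theorems 1 and 2).
- When $b$ is unrestricted, the worst-case ratio of the best tree of height at most $j$ is exactly $1/(1-\eta^{j+1})$ (Theorem 3).
- Let $\rho$ be rational and $h\ge2$. Under SETH, time $N^{h-\delta}K^{O(1)}$ is impossible for every $\delta>0$, already when $b$ and $L$ are suitable constants depending on $\rho$, $\varepsilon$ and $\delta$. For the Hamming loss with unrestricted $b$, time $N^{h-\delta}(bK)^{O(1)}$ is impossible (Theorem 4).

Polynomial dependence on $\rho$ and $1/\varepsilon$ together is easily excluded, unless P = NP, by the hardness of optimal identification trees [11]: take $\rho=2K^2$ and $\varepsilon=1/K^2$. Under ETH and for unrestricted $b$, Theorem 4 excludes polynomial dependence on either parameter even when the other is fixed.

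Several ingredients come from elsewhere. The proof of Theorem 1 combines the inequalities from all truncation depths, in the spirit of the linear programming analyses of predictive control [7]. The encoding of satisfiability in Sect. 4.3 is the distributed PCP method of Abboud, Rubinstein and Williams [13], which rests on a protocol of Aaronson and Wigderson [12]. We use it with algebraic geometry codes, following Rubinstein [14], and with many parties, following Karthik, Laekhanukit and Manurangsi [15].

The main new step in the lower bound is the family of design problems in Sect. 4.2. It converts that encoding into a cost gap arbitrarily close to the guarantee of the algorithm. It borrows random masks and a secret multiplier from secure computation [16], and its analysis counts transcripts in the manner of Patarin [17].

## 2. Preliminaries

We use the model of Ref. (1). A state $u$ is drawn with probability $Q(u)$ from a set of size $K$. There are $N\ge1$ tests. Test $t$ returns an outcome $x$ from a set of size $b\ge2$ with probability $P_t(x|u)$. There are $L$ actions, and action $a$ incurs the loss $d(u;a)$. The *Hamming loss* is the case where the actions are the states, with loss 0 for $a=u$ and 1 otherwise.

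Each internal node of a decision tree carries a test and has one son for each outcome. Each leaf carries an action. The cost of the tree is

$$C=W+\rho D, \tag{3}$$

where $W$ is the expected number of executed tests, $D$ is the expected loss, and $\rho>1$. Let $C_{\rm opt}$ be the least cost of a tree, and let $C_j$ be the least cost of a tree of height at most $j$. A tree is *$\varepsilon$-suboptimal* if its cost is at most $(1+\varepsilon)C_{\rm opt}$.

**Problem:** Given the tables of $Q$, $P_t$ and $d$, and the parameters $\rho$ and $\varepsilon>0$, construct an $\varepsilon$-suboptimal tree.

The assumptions are those of Ref. (1).

**Assumption 1:** Given the state, different tests have independent outcomes.

**Assumption 2:** A repeated test repeats its outcome. We therefore consider only trees in which no test occurs twice on a path.

**Assumption 3:** All losses lie in $[0,1]$.

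As in Ref. (1), upper bounds on time count arithmetic operations. The lower bounds use problems whose entries are rationals of $O(\log K)$ bits.

Let SAT$(c)$ be the satisfiability problem for CNF formulas with $\nu$ variables and at most $c\nu$ clauses. We use the following standard consequences of the two hypotheses and the sparsification lemma [18],[19].

- **ETH** implies that, for some $\zeta>0$ and some $c$, SAT$(c)$ cannot be decided in $O(2^{\zeta\nu})$ time.
- **SETH** implies that, for every $\delta>0$, there is a $c$ such that SAT$(c)$ cannot be decided in $O(2^{(1-\delta)\nu})$ time.

One known fact about codes is needed, and only in Sect. 4.3. The symbol $\circ$ denotes the coordinatewise product.

**Characteristic 1:** Let $p$ be a prime, let $\ell\ge1$, and put $n=p^\ell(p-1)$. There are linear codes $\Gamma_f\subseteq\mathbb F_{p^2}^{\,n}$, for $0\le f<n$, with these properties.

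1. $f+1-p^\ell\le\dim\Gamma_f\le f+1$.
2. A nonzero word of $\Gamma_f$ has at most $f$ zero coordinates.
3. $\Gamma_f\circ\Gamma_{f'}\subseteq\Gamma_{f+f'}$ whenever $f+f'<n$.
4. For fixed $p$, generator matrices can be computed in time polynomial in $n$.

These are the one-point codes on level $\ell$ of the Garcia–Stichtenoth tower [20]. That level has genus at most $p^\ell$ and at least $n$ rational places besides the place at infinity. Property 4 is due to Shum et al. [21]. See Sect. 5 of Ref. (22) for a summary.

## 3. Characteristics of Trees of Bounded Height

For a node $w$, let $\mu_w(u)$ be the joint probability that the state is $u$ and the process reaches $w$. Define

$$M(w)=\sum_u\mu_w(u),\qquad G(w)=\max_a\sum_u\mu_w(u)\{1-d(u;a)\}. \tag{4}$$

An internal node $w$ contributes $M(w)$ to the cost. A leaf $w$ with its best action contributes $\rho\{M(w)-G(w)\}$.

Fix an optimal tree with a best action at every leaf. Let $M_i$ and $G_i$ be the sums of $M(w)$ and $G(w)$ over its *internal* nodes of depth $i$. Let $U_i$ be the cost after all these nodes are turned into leaves with best actions. Finally, let

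$$A_i=\sum_{l<i}M_l+\rho\sum_{\text{leaves }w\text{ of depth}\le i}\{M(w)-G(w)\}, \tag{5}$$

where the leaves are those of the optimal tree. Then $0\le A_i\le C_{\rm opt}$, and

$$U_i=A_i+\rho(M_i-G_i),\qquad A_{i+1}\ge A_i+M_i. \tag{6}$$

The outcome set size enters through the constants

$$\kappa=\frac1{b-1},\qquad \sigma=\max(\rho-\kappa,\,1),\qquad \theta=1-\frac1\sigma. \tag{7}$$

Note that $0\le\theta<\eta$. We take $\theta^0=1$ also when $\theta=0$.

**Lemma 1:** For every $i\ge0$,

$$A_{i+1}\ge\theta A_i+(1-\theta)\{(1+\kappa)U_i-\kappa U_{i+1}\}. \tag{8}$$

**Proof:** If $w'$ is a son of $w$, then $\mu_{w'}(u)\le\mu_w(u)$ for every $u$. Assumption 3 gives $G(w')\le G(w)$. Hence the values of $G$ at the sons of $w$ sum to at most $bG(w)$, while the values of $M$ sum to $M(w)$. Moving the cut from depth $i$ to depth $i+1$ therefore gives

$$U_{i+1}\ge U_i+M_i-\rho(b-1)G_i.$$

Equivalently, $\rho G_i\ge\kappa(M_i+U_i-U_{i+1})$. Substitution in the first part of Eq. (6) yields

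$$(1+\kappa)U_i-\kappa U_{i+1}\le A_i+(\rho-\kappa)M_i\le A_i+\sigma M_i.$$

This is a lower bound on $M_i$. Inserting it in the second part of Eq. (6) proves Eq. (8). □

Reference (1) always cuts the optimal tree at the largest permitted depth. The next theorem uses the best of all permitted depths. If every early cut is expensive, Lemma 1 forces the optimal tree to be expensive too.

**Theorem 1:** Under Assumptions 1–3, for every $j\ge0$,

$$C_j\le\frac{C_{\rm opt}}{1-\theta^{j+1}}\le\frac{C_{\rm opt}}{1-\eta^{j+1}}. \tag{9}$$

Consequently, some $\varepsilon$-suboptimal tree has height at most

$$h_b=\min\{j\ge0:\ \theta^{j+1}\le\varepsilon/(1+\varepsilon)\}\le h. \tag{10}$$

**Proof:** Put $X=\min(U_0,\dots,U_j)$, so that $C_j\le X$. There is nothing to prove if $X\le C_{\rm opt}$. Otherwise, since $U_N=C_{\rm opt}$, there is a least index $\tau$ with $U_\tau<X$, and $\tau\ge j+1$.

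Write $\Delta_i=U_i-X$. Then $\Delta_i\ge0$ for $i<\tau$, and $\Delta_\tau<0$. Iterating Eq. (8) from $A_0\ge0$, we obtain

$$
\begin{aligned}
A_\tau&\ge(1-\theta)\sum_{i=0}^{\tau-1}\theta^{\tau-1-i}\{X+(1+\kappa)\Delta_i-\kappa\Delta_{i+1}\}\\
&=(1-\theta^\tau)X+(1-\theta)\Big[(1+\kappa)\theta^{\tau-1}\Delta_0+(1+\kappa-\kappa\theta)\sum_{i=1}^{\tau-1}\theta^{\tau-1-i}\Delta_i-\kappa\Delta_\tau\Big].
\end{aligned}
$$

Each of the three terms in the square bracket is nonnegative. Thus

$$C_{\rm opt}\ge A_\tau\ge(1-\theta^\tau)X\ge(1-\theta^{j+1})C_j.$$

This proves Eq. (9). For $j=h_b$, we have $1-\theta^{j+1}\ge1/(1+\varepsilon)$. □

The proof uses only the fact that the measures at the sons of a node sum to the measure at that node. Theorem 1 therefore also holds without Assumption 1.

## 4. Approximate Algorithm and Its Optimality

### 4.1 Basic Algorithm

A *record* is a set of tests together with one outcome for each of them. Its *size* is the number of tests. By Assumption 1,

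$$\mu_w(u)=Q(u)\prod_{(t,x)}P_t(x|u), \tag{11}$$

where the product is over the record of the path to $w$. We may therefore define $\mu$, $M$ and $G$ on records and apply standard dynamic programming.

**Algorithm 1:** Put $H=\min(h_b,N)$.

1. For every record $I$ of size at most $H$, in increasing order of size, compute $\mu_I$, $M(I)$, $G(I)$ and a best action.
2. In decreasing order of size, compute
$$J(I)=\min\Big[\rho\{M(I)-G(I)\},\ \ M(I)+\min_{t\text{ not in }I}\sum_xJ(I\cup\{(t,x)\})\Big]. \tag{12}$$
For records of size $H$, use only the first alternative.
3. Starting from the empty record, output the tree defined by the minimizing choices.

**Theorem 2:** Under Assumptions 1–3, Algorithm 1 returns an $\varepsilon$-suboptimal tree of height at most $h_b\le h$, and $J(\emptyset)$ is its cost. The computing time is

$$O\Big(\sum_{j=0}^{H}\binom Nj b^j(KL+j^2)\Big), \tag{13}$$

which is $O(b^{h_b}N^{h_b}KL)$ and hence $O(b^hN^hKL)$. For the Hamming loss, $KL$ may be replaced by $K$.

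**Proof:** By downward induction on the size, $J(I)$ is the least contribution to the cost from a subtree of height at most $H-|I|$ placed at a node with record $I$. Thus $J(\emptyset)=C_H$. No tree has height greater than $N$, so $C_H=C_{h_b}$, and Theorem 1 applies.

There are $\binom Njb^j$ records of size $j$. For each of them, $\mu_I$ is obtained from a smaller record in $O(K)$ time. The value $G(I)$ takes $O(KL)$ time, or $O(K)$ time for the Hamming loss. A record of size $j$ appears on the right of Eq. (12) exactly $j$ times, and its table address takes $O(j)$ time by the usual ranking of subsets. The output has at most $b^j$ nodes at depth $j$. This proves Eq. (13).

The simpler bound follows from $\binom Nj\le N^j/j!$, $j^2\le2\cdot j!$ and $bN\ge2$. □

### 4.2 Problems on Which the Height Bound Is Tight

In the problems constructed next, every test discloses the correct action with probability $1/\rho$. This chance just pays for the test. In addition, a suitable chain of $k$ tests discloses the action with certainty. We show that a tree without such a chain gains almost nothing, however many tests it executes.

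Fix an integer $k\ge2$ and a number $0<\gamma<1$. Choose an integer $m\ge1$ with $\eta^m\le\gamma/4$, and put

$$B=\lceil2m^2/\gamma\rceil,\qquad \xi=\gamma/(4m). \tag{14}$$

Let $\mathbb F$ be a finite field of size $q\ge4(m+1)/\gamma$.

**Definition:** A *system* consists of a nonempty finite set $R$, an integer $s\ge1$, nonempty finite lists $V_1,\dots,V_k$ of maps $R\to\mathbb F^s$, and a map $\Phi:R\to\mathbb F$. For a tuple $(v_1,\dots,v_k)\in V_1\times\dots\times V_k$, put

$$\Psi(r)=\sum_{l=1}^s\prod_{i=1}^kv_i(r)_l. \tag{15}$$

The tuple *matches* if $\Psi=\Phi$ on all of $R$. The system is *separated* if $\Phi$ has at most $\xi|R|$ zeros and, for every nonmatching tuple, $\Psi-\Phi$ has at most $\xi|R|$ zeros.

A separated system determines a design problem as follows.

*States.* A state consists of $r\in R$, a multiplier $\alpha\in\mathbb F$, and *masks* $\omega_{i,\beta}\in\mathbb F^s$ for $1\le i<k$ and $1\le\beta\le B$. The prior is uniform.

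*Actions.* There are two versions. In the *Hamming version*, the actions are the states and the correct action is $u$. In the *short version*, the actions are the elements of $\mathbb F$ and the correct action is $\alpha$. The loss is 0 for the correct action and 1 otherwise.

*Tests.* Each test has a stage $i$, a map $v\in V_i$, and an *input* $y\in\mathbb F^s$ that depends on the state.

- At stage 1 there is a test $(1,v)$ for each $v\in V_1$. Its input is $y=(\alpha,\dots,\alpha)$.
- At stage $i\ge2$ there is a test $(i,v,\beta',z')$ for each $v\in V_i$, $1\le\beta'\le B$ and $z'\in\mathbb F^s$. Its input is $y=z'-\omega_{i-1,\beta'}$.

*Outcomes.* Each test uses its own independent random choices. With probability $1/\rho$ it is *lucky* and returns the correct action. Otherwise it behaves as follows.

- At a stage $i<k$, it draws an index $\beta$ uniformly from $\{1,\dots,B\}$ and returns the *token* $(\beta,z)$, where
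$$z=v(r)\circ y+\omega_{i,\beta}. \tag{16}$$
- At stage $k$, it returns the correct action if
$$\sum_{l=1}^sv(r)_l\,y_l=\alpha\Phi(r), \tag{17}$$
and returns a blank symbol otherwise.

Actions, tokens and the blank are distinct outcomes. The problem satisfies Assumptions 1–3, and its sizes are

$$K=|R|\,q^{1+(k-1)Bs},\quad L\in\{K,q\},\quad b=L+Bq^s+1,\quad N\le Bq^s\sum_i|V_i|. \tag{18}$$

The next three lemmas hold for both versions.

**Lemma 2:** If a matching tuple exists, then $C_{\rm opt}\le\rho(1-\eta^k)$.

**Proof:** Let $(v_1,\dots,v_k)$ match. Execute $(1,v_1)$. Whenever stage $i$ returns a token $(\beta,z)$, execute $(i+1,v_{i+1},\beta,z)$. Whenever an action is returned, stop and take it.

By Eq. (16), the input at stage $k$ is $\alpha\,v_1(r)\circ\dots\circ v_{k-1}(r)$. Hence Eq. (17) holds, and the loss is zero. The expected number of tests is $1+\eta+\dots+\eta^{k-1}=\rho(1-\eta^k)$. □

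For the converse we must consider arbitrary trees, which may alter tokens, reuse them, or ignore the order of the stages. Call a node $w$ *clean* if the path to it has these two properties:

- Every test of stage less than $k$ returned a token, and every test of stage $k$ returned the blank.
- No two tokens of the same stage have the same index.

For a clean node $w$, let $o(w)$ be the number of tokens on the path. Let $S(w)$ be the set of states that satisfy Eq. (16) for all these tokens. The blanks impose no condition on $S(w)$.

**Lemma 3:** Let $w$ be clean, and draw $u$ uniformly from $S(w)$.

(a) We have $|S(w)|=Kq^{-s\,o(w)}$, and $\alpha$ is uniform on $\mathbb F$.

(b) Suppose that $w$ carries a test of stage $k$, and that no matching tuple can be formed from the maps of this test and the tests above it. Then Eq. (17) holds for this test with probability at most $\xi+1/q$.

**Proof:** Call $\omega_{i,\beta}$ *bound* if a token of stage $i$ and index $\beta$ occurs on the path, and *free* otherwise. Each bound mask belongs to exactly one token. The equation for that token expresses the mask in terms of $r$, $\alpha$ and, when $i\ge2$, one mask of stage $i-1$.

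Solve these equations in increasing order of stage. Every choice of $r$, $\alpha$ and the free masks then extends to exactly one state in $S(w)$. These quantities are thus independent and uniform, which proves (a).

For (b), consider a test of stage $i$ at or above $w$. We claim that on $S(w)$ its input has the form

$$y=\alpha\,\varphi(r)+y_0, \tag{19}$$

where $y_0$ depends only on $r$ and the free masks. Here $\varphi$ is either identically zero or equal to $v_1\circ\dots\circ v_{i-1}$, where each $v_l$ is the map of a test of stage $l$ above $w$. The choice of $\varphi$ depends only on the path and the test.

For $i=1$, the claim holds with the empty product $(1,\dots,1)$. For $i\ge2$, the input is $z'-\omega_{i-1,\beta'}$. If this mask is free, take $\varphi=0$. If it is bound, then a test of stage $i-1$ above $w$, with some map $\tilde v$ and input $\tilde y$, returned a token $(\beta',z)$. Therefore

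$$y=z'-z+\tilde v(r)\circ\tilde y,$$

and the claim follows by induction on the stage.

Substitute Eq. (19) in Eq. (17). For fixed $r$ and fixed free masks, the result is an affine equation in $\alpha$. The coefficient of $\alpha$ is either $-\Phi(r)$ or $\Psi(r)-\Phi(r)$ for one fixed nonmatching tuple. Since the system is separated, this coefficient vanishes with probability at most $\xi$. When it does not vanish, exactly one of the $q$ values of $\alpha$ solves the equation. □

**Lemma 4:** Suppose that on no path from the root do the maps of the first $m$ tests (or of all tests, on a shorter path) include a matching tuple. Then the tree has cost at least $\rho(1-\gamma)$.

**Proof:** Given everything that precedes it, an executed test is lucky with probability $1/\rho$. The expected number of lucky tests is thus $W/\rho$. In particular, $W$ is at least $\rho$ times the probability that some executed test is lucky.

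Let $Y$ be the event that no executed test is lucky and the final action is correct. By Eq. (3),

$$C\ge\rho\Pr[\text{some executed test is lucky}]+\rho\Pr[\text{wrong action}]\ge\rho(1-\Pr[Y]). \tag{20}$$

If $Y$ occurs, then so does one of the following events.

1. More than $m$ tests are executed, and none of the first $m$ is lucky.
2. Among the first $m$ tests, two of the same stage return tokens with the same index.
3. The process reaches a clean node of depth less than $m$ that carries a test of stage $k$, and the state satisfies Eq. (17) for that test.
4. The process reaches a clean leaf whose action is correct.

Indeed, suppose that $Y$ occurs and events 1 and 2 do not. If Eq. (17) holds for some executed test, the first such test gives event 3. Otherwise event 4 occurs.

Event 1 has probability at most $\eta^m\le\gamma/4$. The $j$th test repeats an earlier index with probability at most $(j-1)/B$. Hence event 2 has probability at most $m^2/(2B)\le\gamma/4$.

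For a clean node $w$, put $\pi(w)=(Bq^s)^{-o(w)}$. A state outside $S(w)$ cannot reach $w$, and a state in $S(w)$ reaches it with probability at most $B^{-o(w)}$. By Lemma 3(a), every set $Z$ of states satisfies

$$\Pr[w\text{ is reached},\ u\in Z]\le B^{-o(w)}\frac{|Z\cap S(w)|}{K}=\pi(w)\frac{|Z\cap S(w)|}{|S(w)|}. \tag{21}$$

Now consider a random walk down the tree. It follows a uniformly chosen token at stages less than $k$ and follows the blank at stage $k$. This walk visits a clean node $w$ with probability $\pi(w)$. Thus $\pi$ sums to at most 1 over the clean nodes of any one depth, and also over the clean leaves.

By Eq. (21) and Lemma 3(b), event 3 has probability at most $m(\xi+1/q)$. In either version, a given action can be correct for only one value of $\alpha$. By Eq. (21) and Lemma 3(a), event 4 has probability at most $1/q$. Altogether,

$$\Pr[Y]\le\frac\gamma4+\frac\gamma4+m\xi+\frac{m+1}q\le\gamma.$$

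Equation (20) completes the proof. □

**Theorem 3:** For every $\rho>1$ and $j\ge0$, the supremum of $C_j/C_{\rm opt}$ over all problems with $C_{\rm opt}>0$, with $b$ unrestricted, equals $1/(1-\eta^{j+1})$. The same holds for problems with the Hamming loss. Thus $h$ is the least height that guarantees an $\varepsilon$-suboptimal tree for all problems.

**Proof:** Theorem 1 gives the upper bound. For $j=0$, take $K$ equally likely states, the Hamming loss, and one test that reveals the state. Then $C_0=\rho(1-1/K)$ and $C_{\rm opt}\le1$. Let $K$ tend to infinity.

For $j\ge1$, put $k=j+1$ and $|R|=s=1$. Let $\Phi=1$, and let each $V_i$ contain only the constant map 1. This system is separated, and its only tuple matches. In the Hamming version, Lemma 2 gives $C_{\rm opt}\le\rho(1-\eta^{j+1})$. A tree of height at most $j$ has no path with $k$ tests, so Lemma 4 gives $C_j\ge\rho(1-\gamma)$. Let $\gamma$ tend to zero. □

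### 4.3 Lower Bound on the Computing Time

Theorem 3 does not exclude an algorithm that finds a good tall tree without searching all trees of that height. The next lemma, which uses no complexity hypothesis, shows that such an algorithm would speed up satisfiability testing.

**Lemma 5:** Fix a rational $\rho>1$ and an $\varepsilon>0$ such that $h\ge2$. Fix also $c\ge1$ and $\delta'>0$. An instance of SAT$(c)$ with $\nu$ variables can be transformed into $O(2^{\delta'\nu})$ design problems with the following properties.

- Each problem has $N=\Theta(2^{\nu/h})$ and $K=O(\nu)$.
- In the short version, $b$ and $L$ are constants independent of the formula. In the Hamming version, they are $O(\nu)$.
- Given an $\varepsilon$-suboptimal tree for each problem, one can decide whether the formula is satisfiable.

The transformation and the decision take $2^{(1/h+\delta')\nu}\nu^{O(1)}$ time in total, apart from reading the trees.

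**Proof:** Put $k=h$. By the minimality in Eq. (2), $\eta^k>\varepsilon/(1+\varepsilon)$. We can therefore choose $0<\gamma<1$ with

$$(1+\varepsilon)(1-\eta^k)<1-\gamma. \tag{22}$$

Take $m$, $B$ and $\xi$ as in Sect. 4.2, and put $\Lambda=\lceil2k/\xi\rceil$. Let $s\ge\Lambda$ be a constant to be fixed below. Choose a prime $p$ with $s<p\le2s$, and let $q=p^2$. Then $q>\Lambda\ge4(m+1)/\gamma$, as required.

*The code.* Put $E=\lceil c\nu/(s-1)\rceil$. Let $\ell$ be the least positive integer for which $n=p^\ell(p-1)\ge\Lambda E$. We may assume that $\nu$ is large enough to give $\ell\ge2$. Minimality then implies $p^\ell<2\Lambda E$ and $n=O(\nu)$. For $f=E+p^\ell$,

$$kf\le k\Big(\frac n\Lambda+\frac n{p-1}\Big)\le\xi n<n. \tag{23}$$

Let $R$ be the set of $n$ coordinates in Characteristic 1. Since $\dim\Gamma_f\ge E$, Gaussian elimination finds coordinates $r_1,\dots,r_E$ on which the words of $\Gamma_f$ take all possible combinations of values.

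Moreover,

$$|\Gamma_{kf}|\le q^{kf+1}\le(2s)^{2k(1+2\Lambda)E+2}. \tag{24}$$

Here $\Lambda$ does not depend on $s$, and $E\le c\nu/(s-1)+1$. Since $(\log s)/s\to0$, we can fix $s$ so that $|\Gamma_{kf}|=O(2^{\delta'\nu})$.

*The lists.* Divide the variables into $k$ blocks whose sizes differ by at most one. Place the clauses in distinct cells of rows $2,\dots,s$ of an $s\times E$ array. For each assignment to block $i$, fill in the array as follows.

- Row 1 consists of ones.
- A clause cell is 0 if the assignment makes some literal of the clause true, and 1 otherwise.
- All remaining cells are 0.

Extend each row to a word of $\Gamma_f$ that has these values at $r_1,\dots,r_E$. The $s$ words together form a map $v:R\to\mathbb F^s$. The list $V_i$ contains one such map for each assignment to block $i$, labeled by that assignment.

For every tuple, Characteristic 1 gives $\Psi\in\Gamma_{kf}$. The value $\Psi(r_e)$ is, modulo $p$, one plus the number of clauses in column $e$ that the combined assignment falsifies. That number is at most $s-1<p$. Hence the combined assignment satisfies the formula exactly when

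$$\Psi(r_1)=\dots=\Psi(r_E)=1. \tag{25}$$

*The problems.* Enumerate the words $\Phi\in\Gamma_{kf}$ with $\Phi(r_1)=\dots=\Phi(r_E)=1$. Each such word is nonzero. By Eq. (23) and property 2 of Characteristic 1, it forms a separated system with $V_1,\dots,V_k$. Construct the corresponding design problem. The stated sizes follow from the construction and Eq. (18), and each table can be written in $2^{\nu/k}\nu^{O(1)}$ time.

*The decision.* In each given tree, inspect the first $m$ tests of every path. There are at most $b^m$ such initial segments. For every choice of one test of each stage from a segment, check whether the labels satisfy the formula. Answer "satisfiable" if any check succeeds. This answer is never given for an unsatisfiable formula.

Suppose that the formula is satisfiable. By Eq. (25), the word $\Psi$ of a satisfying assignment is one of the enumerated words $\Phi$. For that problem, Lemma 2 and Eq. (22) show that the given tree costs less than $\rho(1-\gamma)$. By Lemma 4, some inspected segment contains a matching tuple. This tuple satisfies Eq. (25), so its check succeeds. □

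**Theorem 4:** Fix a rational $\rho>1$ and an $\varepsilon>0$ such that $h\ge2$. Consider algorithms that return an $\varepsilon$-suboptimal tree.

(a) Assume SETH. For every $\delta>0$ there are constants $b_0$ and $L_0$ such that no algorithm solves all problems with $b=b_0$ and $L=L_0$ in $N^{h-\delta}K^{O(1)}$ time.

(b) Assume SETH. For no $\delta>0$ does an algorithm solve all problems with the Hamming loss in $N^{h-\delta}(bK)^{O(1)}$ time.

(c) Assume ETH. There is a constant $\zeta>0$, independent of $\rho$ and $\varepsilon$, with the following property. If all problems with the Hamming loss can be solved in $N^\lambda(bK)^{O(1)}$ time, where $\lambda\ge1$, then $\lambda\ge\zeta h$.

**Proof:** Use the short version of Lemma 5 for (a), and the Hamming version for (b) and (c). In each case, an algorithm whose exponent of $N$ is $\lambda\ge1$ decides SAT$(c)$ in time

$$2^{(\lambda/h+\delta')\nu}\nu^{O(1)}. \tag{26}$$

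For (a) and (b), we may assume $\delta\le1$. Choose $c$ so that SAT$(c)$ cannot be decided in $O(2^{(1-\delta/(2h))\nu})$ time, and put $\delta'=\delta/(4h)$. These choices determine $b_0$ and $L_0$ through Lemma 5. For $\lambda=h-\delta$, the coefficient of $\nu$ in Eq. (26) is $1-3\delta/(4h)$, a contradiction.

For (c), take $\zeta$ and $c$ from ETH. If $\lambda<\zeta h$, any $0<\delta'<\zeta-\lambda/h$ gives a contradiction in Eq. (26). □

The number $h$ tends to infinity when $\varepsilon\to0$ with $\rho$ fixed, and also when $\rho\to\infty$ with $\varepsilon$ fixed. Under ETH, part (c) therefore excludes time $g(\varepsilon)(bNKL)^{O(1)}$ for each fixed rational $\rho>1$. It likewise excludes time $g(\rho)(bNKL)^{O(1)}$ for each fixed $\varepsilon>0$. Here $g$ is any function.

## 5. Numerical Comparison

Table 1 evaluates Eqs. (1), (2) and (10). The first two rows are the parameter settings of the experiments in Ref. (1). The entries are worst-case exponents; no running times were measured.

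**Table 1** Exponents of $N$ in the computing time.

| $\rho$ | $\varepsilon$ | $h_0$ of Ref. (1) | $h$ (every $b$) | $h_b$ for $b=2$ |
|---|---|---|---|---|
| 8 | 0.1 | 32 | 17 | 15 |
| 8 | 0.2 | 27 | 13 | 11 |
| 100 | 0.1 | 687 | 238 | 236 |
| 100 | 1 | 458 | 68 | 68 |

For $\varepsilon<\rho-1$, the saving $h_0-h$ is within one of $\log_{1/\eta}\{\rho/(1+\varepsilon)\}$. The ratio $h_0/h$ is unbounded as $\rho$ grows with $\varepsilon$ fixed, and tends to one as $\varepsilon$ decreases with $\rho$ fixed. By Theorem 4, no entry in the column for $h$ can be lowered by any positive amount unless SETH fails.

Since $\theta<\eta$, we have $h_b<h$ for every fixed $b$ and $\rho$ once $\varepsilon$ is small enough. Hence the outcome set size in Theorem 4(a) cannot be chosen independently of the other parameters.

## 6. Conclusion

Under the assumptions of Ref. (1), an $\varepsilon$-suboptimal probabilistic decision tree can be constructed in $O(b^hN^hKL)$ time, where $h<\rho\ln(1+1/\varepsilon)$ is given by Eq. (2). When the outcome set size is unrestricted, $h$ is exactly the height that such trees require. For rational $\rho$ and $h\ge2$, it is also the best possible exponent of $N$ under SETH, even for the Hamming loss.

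The lower bounds use large outcome sets. For a prescribed small value of $b$, in particular $b=2$, the algorithm has exponent $h_b$, but no matching lower bound has been proved here. The exact height and the exact exponent for binary tests remain open.

## References

(1) Ohta S.: "An approximate algorithm for decision tree design", IEICE Trans. Fundamentals, **E75-A**, 5 (May 1992).

(2) Casey R. G. and Nagy G.: "Decision tree design using a probabilistic model", IEEE Trans. Inf. Theory, **IT-30**, 1, pp. 93-99 (1984).

(3) Chou P. A., Lookabaugh T. and Gray R. M.: "Optimal pruning with applications to tree-structured source coding and modeling", IEEE Trans. Inf. Theory, **IT-35**, 2, pp. 299-315 (1989).

(4) Ohta S. and Kanaya F.: "Optimal decision tree design based on information theoretical cost bound", IEICE Trans., **E74**, 9, pp. 2523-2530 (1991).

(5) Berger J. O.: Statistical Decision Theory and Bayesian Analysis, 2nd ed., Chap. 7, Springer (1985).

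(6) Lincoln B. and Rantzer A.: "Relaxing dynamic programming", IEEE Trans. Automatic Control, **51**, 8 (2006).

(7) Köhler J., Zeilinger M. N. and Grüne L.: "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs", arXiv:2110.11021.

(8) Golovin D., Krause A. and Ray D.: "Near-optimal Bayesian active learning with noisy observations", arXiv:1010.3091.

(9) Jia S., Navidi F., Nagarajan V. and Ravi R.: "Optimal decision tree and adaptive submodular ranking with noisy outcomes", arXiv:2312.15357.

(10) Gan K., Jia S. and Li A.: "Greedy approximation algorithms for active sequential hypothesis testing", arXiv:2103.04250.

(11) Hyafil L. and Rivest R. L.: "Constructing optimal binary decision trees is NP-complete", Inf. Process. Lett., **5**, 1, pp. 15-17 (1976).

(12) Aaronson S. and Wigderson A.: "Algebrization: A new barrier in complexity theory", ACM Trans. Computation Theory, **1**, 1 (2009).

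(13) Abboud A., Rubinstein A. and Williams R.: "Distributed PCP theorems for hardness of approximation in P", in Proc. FOCS (2017).

(14) Rubinstein A.: "Hardness of approximate nearest neighbor search", in Proc. STOC (2018), arXiv:1803.00904.

(15) Karthik C. S., Laekhanukit B. and Manurangsi P.: "On the parameterized complexity of approximating dominating set", in Proc. STOC (2018), arXiv:1711.11029.

(16) Genkin D., Ishai Y., Prabhakaran M., Sahai A. and Tromer E.: "Circuits resilient to additive attacks with applications to secure computation", in Proc. STOC (2014).

(17) Patarin J.: "The 'coefficients H' technique", in Proc. Selected Areas in Cryptography (2008).

(18) Impagliazzo R. and Paturi R.: "On the complexity of k-SAT", J. Comput. Syst. Sci., **62**, 2, pp. 367-375 (2001).

(19) Impagliazzo R., Paturi R. and Zane F.: "Which problems have strongly exponential complexity?", J. Comput. Syst. Sci., **63**, 4, pp. 512-530 (2001).

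(20) Garcia A. and Stichtenoth H.: "On the asymptotic behaviour of some towers of function fields over finite fields", J. Number Theory, **61**, pp. 248-273 (1996).

(21) Shum K. W., Aleshnikov I., Kumar P. V., Stichtenoth H. and Deolalikar V.: "A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert-Varshamov bound", IEEE Trans. Inf. Theory, **47**, 6, pp. 2225-2241 (2001).

(22) Guo Z. and Ron-Zewi N.: "Efficient list-decoding with constant alphabet and list sizes", arXiv:2011.05884.
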